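# Self-Correcting Policy Learning for Localized Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

A nudge policy shifts each unit's continuous treatment, subject to a prescribed distribution of shifts called the nudge prior. Marmarelis et al. (2024) bound the overestimation of its effect by a product of nuisance errors *under the learned policy*, plus a discretization term. Training only controls errors *under the prior*, and for a policy on $K$ strata the two products can differ by a factor $\sqrt K$. We give a closed-form correction of any fitted propensity ratio that reduces this factor to $\sqrt{\min(d,\log K)}$ for balanced strata, where $d$ is the treatment dimension. No estimator achieves a smaller factor. The resulting learner meets the prior exactly and has no discretization term in its overestimate. It is consistent whenever the product of the two $L^2$ errors vanishes. Under Lipschitz conditions and with accurate enough nuisances, its regret is minimax optimal up to dimension-free constants, and its effect estimate is optimal up to $\sqrt{\log K}$ in the sampling term.

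## 1 INTRODUCTION

Observational data say the most about treatments close to those that were given. Marmarelis et al. (2024) turned this fact into a framework for policy learning. Each unit receives a small shift, the shifts must follow a nudge prior, and they are allocated by optimal transport on doubly robust pseudo-outcomes.

Their Theorem 1 splits the error of the estimated policy effect into a product of nuisance errors, a nonpositive term, and a discretization term. It asserts convergence, without a rate, when both nuisances converge uniformly and the optimal plans are unique. Their bound on the product term takes a supremum over the policy features.

That supremum reflects a real difficulty. The propensity ratio is trained on units paired with independent nudges, whereas a transport plan pairs them selectively. The plan can concentrate on the few pairs where the fitted ratio is wrong.

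We show that those errors can be repaired. All the true ratios come from one density, so the ratio at any given nudge is determined by the ratios at typical nudges (§2). We place a stable version of this reconstruction inside a transport learner (§3, §4). We then prove a finite-sample replacement for their theorem, together with lower bounds (§5). Two ablations show that the original method does not have these guarantees (§6).

**Example (drug combinations).** A clinic adjusts $d$ doses for each of $K$ patient groups, with a fixed overall distribution of adjustments. Suppose the fitted ratio is wrong on a different $1/K$ fraction of the adjustments in each group. Its average loss is small, yet the plan may give every group exactly the adjustments on which it errs.

**Relation to transport-based policy learning.** Hazard and Kitagawa (2025) treat arbitrary bounded costs whose error is measured under the independent pairing. Their regret bound is first order in that error and exponential in the inverse regularization, which gives a logarithmic rate. Sunada and Izumi (2025) prove local asymptotic optimality in parametric models, and Hundrieser et al. (2024) derive limit laws for transport values with estimated costs. We use the structure of shifts to obtain a second-order bound from errors under the independent pairing.

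**Doubly robust estimation.** Doubly robust estimators for a fixed shift go back to Díaz and van der Laan (2012). Regret bounds with product remainders cover binary and infinitesimal interventions (Athey and Wager, 2021), finitely many actions (Zhou et al., 2023), and responses that are parametric in the action (Demirer et al., 2019). Here there is a separate nuisance for each of a continuum of actions. Our lower bounds adopt the structure-agnostic viewpoint of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). They use sign mixtures as in Robins et al. (2009) and moment matching as in Lepski et al. (1999).

**Self-correction.** Turning average accuracy into accuracy everywhere through an algebraic identity is the idea of Blum et al. (1993). Our identity is a cocycle relation, and smoothing a cocycle by averaging is classical. Rhodes et al. (2020) and Choi et al. (2022) assemble density ratios along paths, and Kato (2025) brings that approach to debiased estimation. Dance and Bloem-Reddy (2024) use cocycles to model counterfactual outcomes. Our contribution is the correction of a black-box ratio and its sharp consequences for policy learning.

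## 2 CORRECTING NUDGE EFFECTS

### 2.1 Problem Setup

We observe copies of $W=(Y,T,X)$, with treatment $T\in\mathbb R^d$. Policies may depend on features $U$, a function of $X$. Write $f(t\mid x)$ for the propensity density and put

$$\mu(t,x)=\mathbb E[Y\mid T=t,X=x],\qquad \ell_\xi(t,x)=\log\frac{f(t-\xi\mid x)}{f(t\mid x)},\qquad \eta_\xi=e^{\ell_\xi}.$$

Omitted arguments are $(T,X)$. Nudges lie in the Euclidean ball $B_r$. Fix $\kappa\ge1$. Unless stated otherwise, **the positive constants $c,C$ depend only on $\kappa$**.

**Assumption 1 (Causal Setting).** SUTVA and ignorability hold, $|Y|\le1$, $f>0$, and $|\ell_\xi|\le\kappa$ for all $\xi\in B_r$.

The conditional effect of a nudge is then

$$\tau(\xi,u)=\mathbb E[\mu(T+\xi,X)-\mu(T,X)\mid U=u].$$

**Assumption 2 (Nudge Prior).** The prior density $p$ is supported in $B_r$. There are $\sigma>0$ with $r\le\kappa\sigma\sqrt d$, and a Lipschitz probability density $q$ on $\mathbb R^d$, such that for all unit vectors $v$,

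$$\mathbb E_p\,e^{(v\cdot\xi)^2/\sigma^2}\le2,\qquad \int\frac{q^2}{p}\le\kappa^2,\qquad \int\frac{(v\cdot\nabla q)^2}{p}\le\frac{\kappa^2}{\sigma^2}.$$

Every compactly supported density that is bounded below on some ball satisfies this for some $\kappa$. In every dimension, $\kappa=2$ works for the uniform prior on a ball and $\kappa=6$ for a suitably truncated Gaussian (§B).

We are given measurable estimates $\hat\mu$ and $\hat\ell$, trained on separate data and treated as fixed. We clip them to $[-1,1]$ and $[-\kappa,\kappa]$, respectively. The analysis uses only their average errors

$$a^2=\mathbb E(\hat\mu-\mu)^2,\qquad b^2=\int\mathbb E(\hat\ell_\zeta-\ell_\zeta)^2\,p(\zeta)\,d\zeta .$$

The learner need not know $a$ or $b$.

### 2.2 Our Approach

For a bounded family $g_\zeta(t,x)$, suppress $x$ and define

$$m_g(t)=\int g_\zeta(t)\,q(\zeta)\,d\zeta,\qquad v_g(t)=\int g_\zeta(t)\,\nabla q(\zeta)\,d\zeta,$$

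$$(\mathcal Cg)_\xi(t)=m_g(t)-m_g(t-\xi)-\int_0^1\xi\cdot v_g(t-s\xi)\,ds. \tag{1}$$

The operator $\mathcal C$ sees its input only through averages over nudges. It nevertheless preserves the truth.

**Proposition 1.** *For every $\xi\in B_r$, $(\mathcal C\ell)_\xi=\ell_\xi$.*

Let $\tilde\ell$ be $\mathcal C\hat\ell$ clipped to $[-\kappa,\kappa]$, and let $\tilde\eta=e^{\tilde\ell}$. The *corrected pseudo-outcome* is

$$\tilde\varphi_\xi(W)=\tilde\eta_\xi\,(Y-\hat\mu)+\hat\mu(T+\xi,X)-Y. \tag{2}$$

Using $e^{\hat\ell}$ in place of $\tilde\eta$ gives the pseudo-outcome $\hat\varphi_\xi$ of Marmarelis et al. Using the true nuisances gives $\varphi_\xi$, whose mean given $U$ is $\tau(\xi,U)$.

## 3 LEARNING CALIBRATED POLICIES

Our target is the one in Definition 1 of Marmarelis et al.

**Definition 1 (Optimal Effect).** $V^*$ is the supremum of $\mathbb E\int\tau(\xi,U)\,\pi(d\xi\mid U)$ over policies with $\mathbb E\,\pi(\cdot\mid U)=p$.

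**Definition 2 (Calibrated Learner).** A learner uses the data and the features $U_0$ of a new unit to draw a nudge $\xi_0$. It is *calibrated* if the unconditional law of $\xi_0$ is $p$ under every distribution in the model. Its regret is $\mathrm{Reg}=V^*-\mathbb E\,\tau(\xi_0,U_0)$.

A calibrated learner couples $p$ with the law of $U$, so $\mathrm{Reg}\ge0$.

Let $S=S(U)\in\{1,\dots,K\}$ be any stratification with masses $w_k>0$. Write $\mathbb E_k$ for expectation given $S=k$, and set

$$\tau_k(\xi)=\mathbb E_k\,\tau(\xi,U),\qquad \delta_S=\mathbb E\sup_{\xi\in B_r}|\tau(\xi,U)-\tau_S(\xi)|.$$

If $U$ takes finitely many values and $S=U$, then $\delta_S=0$. For $w\in(0,1]$ let

$$h_w=\log(e/w),\qquad J_w=\min(d,h_w).$$

We write $h$ and $J$ for their values at $w_{\min}=\min_kw_k$. With equal masses, $J=\min(d,\log(eK))$. Finally, $\nu[g]$ denotes $\int g\,d\nu$.

## 4 A STRATIFIED ALGORITHM

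**Algorithm 1: Self-Correcting Nudge Learner**

*Input:* $\hat\mu,\hat\ell$, a training sample $(W_j)_{j\le n}$, and an independent policy batch $(W_j')_{j\le n}$.

1. Let $\hat\tau_k(\xi)$ be the mean of $\tilde\varphi_\xi(W_j)$ over the training units in stratum $k$, or zero if there are none.
2. Let $\hat w_k$ be the fraction of the batch in stratum $k$.
3. Choose probability measures $\hat\pi_k$ that maximize $\sum_k\hat w_k\,\pi_k[\hat\tau_k]$ subject to $\sum_k\hat w_k\pi_k=p$.
4. Give batch unit $j$ a nudge drawn from $\hat\pi_{S_j'}$.

*Output:* these prescriptions and the estimate $\displaystyle\hat V=\frac1n\sum_{j}\int\tilde\varphi_\xi(W_j')\,\hat\pi_{S_j'}(d\xi)$.

Step 3 is a semidiscrete transport problem. A maximizer exists by weak-* compactness of the densities $\hat w_k\,d\pi_k/dp\in[0,1]$, and we fix a measurable choice depending only on $(\hat\tau,\hat w)$.

The plan uses the batch only through its stratum counts. A new unit is handled by putting its label in place of $S_1'$. By symmetry its nudge has law $\mathbb E\sum_k\hat w_k\hat\pi_k=p$, so the learner is calibrated. This is the familiar feasibility of expected batch plans (see Boïté et al., 2026).

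## 5 ESTIMATION PROPERTIES

The first lemma passes from average errors to every nudge, and hence to every policy. For a function $Z$ of $X$, let $a(Z)$ and $b(Z)$ be the errors conditional on $Z$. For $Z=S$ we write $a_k,b_k$.

**Lemma 1 (Self-Correction).** *Under Assumptions 1 and 2 there is a positive semidefinite matrix $Q(Z)$, of trace at most one, such that for all $\xi\in B_r$,*

$$\mathbb E[(\tilde\eta_\xi-\eta_\xi)^2\mid Z]\le C\,b(Z)^2\big(1+\xi^\top Q(Z)\xi/\sigma^2\big), \tag{3}$$

$$\big|\mathbb E[\tilde\varphi_\xi-\varphi_\xi\mid Z]\big|\le C\,a(Z)b(Z)\big(1+\xi^\top Q(Z)\xi/\sigma^2\big)^{1/2}. \tag{4}$$

*Consequently, every policy $\pi$ supported in $B_r$, including a deterministic one, satisfies*

$$\big|\mathbb E\,\mathbb E_\pi(\tilde\varphi_\xi-\varphi_\xi)\big|\le C\,\mathbb E\Big[a(U)b(U)\sqrt{\min\{d,\,1+\mathrm D(\pi(\cdot\mid U)\,\|\,p)\}}\Big]\le C\sqrt d\,ab. \tag{5}$$

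The relative entropy $\mathrm D$ in (5) is the quantity penalized by the information-bottleneck learner of Marmarelis et al.

The next assumption is needed only for the sharp sampling term. It concerns the true functions, and the fitted ones may remain rough.

**Assumption 3.** The maps $t\mapsto\mu(t,x)$ and $t\mapsto\log f(t\mid x)$ are $\lambda$-Lipschitz, with $\lambda r\le\kappa$.

A stratum of mass $w$ can only receive a law $\nu\le p/w$. We therefore measure errors in the norm

$$\|g\|_{(w)}=\sup\{\nu[|g|]:\ \nu\text{ a probability measure},\ \nu\le p/w\}.$$

**Lemma 2 (Effect Estimation).** *Condition on stratum $k$ having $m\ge0$ training units. Under Assumptions 1 and 2, for every $w\in(0,1]$,*

$$\mathbb E\|\hat\tau_k-\tau_k\|_{(w)}\le C\Big(\sqrt{J_w}\,a_kb_k+\sqrt{\tfrac{h_w}{m+1}}\Big).$$

*Under Assumption 3 as well, the last term can be replaced by*

$$\lambda\sigma\sqrt{\tfrac{J_w}{m+1}}+(a_k+\sqrt{J_w}\,b_k)\sqrt{\tfrac{h_w}{m+1}}+\tfrac{h_w}{m+1}.$$

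**Theorem 1 (Robust Policies from Average Errors).** *Under Assumptions 1 and 2, Algorithm 1 satisfies the following for every $n$ and every stratification.*

*(a) We have $|\mathbb E\hat V-V^*+\mathrm{Reg}|\le C\sqrt J\,ab$. In particular,*

$$\mathbb E\hat V-V^*\le C\sqrt J\,ab .$$

*(b) With no smoothness assumption,*

$$\mathrm{Reg}+\mathbb E|\hat V-V^*|\le C\Big(\sqrt J\,ab+\sqrt{K\log(eK)/n}+\delta_S\Big).$$

*(c) Under Assumption 3, with $\rho=(a+\sqrt J\,b)\sqrt{Kh/n}+Kh/n$,*

$$\mathrm{Reg}+\mathbb E|\hat V-V^*|\le C\Big(\sqrt J\,\big(ab+\lambda\sigma\sqrt{K/n}\big)+\delta_S+\rho\Big).$$

Consistency now needs neither uniform convergence nor a unique optimum, and one nuisance may stay misspecified.

**Corollary 1.1 (Doubly Robust Consistency).** *Fix a law and a prior satisfying Assumptions 1 and 2. Use nested stratifications that together generate $\sigma(U)$, with $K_n\log(eK_n)=o(n)$. If $a_nb_n\to0$, then $\mathrm{Reg}\to0$ and $\mathbb E|\hat V-V^*|\to0$.*

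For the lower bounds, fix *any* prior satisfying Assumption 2 and any $0<\lambda\le\kappa/r$. Let $\mathcal M$ consist of the triples $(P,\hat\mu,\hat\ell)$ for which Assumptions 1 and 3 hold, $U=S$ is uniform on $K$ points, and the nuisance errors are at most $a$ and $b$. The other covariates are unrestricted. Procedures receive $\hat\mu,\hat\ell$ and $2n$ observations.

**Theorem 2 (Sharpness).** *Let $K\ge8$, $n\ge K\log K$, $a\le1$ and $b\le\lambda\sigma$. Every calibrated learner and every estimator $\hat V$ satisfy*

$$\sup_{\mathcal M}\mathrm{Reg}\ge c\sqrt J\Big(ab+\lambda\sigma\sqrt{\tfrac Kn}\Big),\qquad \sup_{\mathcal M}\mathbb E|\hat V-V^*|\ge c\sqrt J\Big(ab+\lambda\sigma\sqrt{\tfrac K{n\log K}}\Big).$$

If also $a+b\le\lambda\sigma/\sqrt h$ and $n\ge Kh^2/(\lambda\sigma)^2$, then $\rho\le2\lambda\sigma\sqrt{JK/n}$. In this range the two theorems determine the minimax regret:

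$$\inf_{\text{calibrated}}\ \sup_{\mathcal M}\ \mathrm{Reg}\ \asymp\ \sqrt{\min(d,\log K)}\,\Big(ab+\lambda\sigma\sqrt{K/n}\Big). \tag{6}$$

**Corollary 2.1 (Continuous Features).** *Replace the condition on $U$ in $\mathcal M$ by the following. The features have a density at least $1/2$ on $[0,1]^{d_U}$, and $|\tau(\xi,u)-\tau(\xi,u')|\le L_\tau|u-u'|^s$ for fixed $s\in(0,1]$ and $L_\tau>0$. For $n\ge3$ and $a+b\le1/\sqrt{\log n}$, the minimax regret is of order*

$$n^{-s/(2s+d_U)}+ab,$$

*with constants independent of $n,a,b$. Algorithm 1 attains this rate and estimates $V^*$ to the same accuracy.*

The exponent does not involve the treatment dimension.

## 6 ABLATIONS

Algorithm 1 departs from the original learner by pooling units and by correcting the ratio. Neither step can simply be omitted.

**Proposition 2.** *Each of the following occurs for a law satisfying Assumptions 1–3 with $V^*=0$.*

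*(a) (No pooling.) With exact nuisances, the optimal transport value between sampled nudges and individual units, with reward $\varphi_{\xi_i}(W_j)$, exceeds a positive constant with probability tending to one as both samples grow.*

*(b) (No correction.) Let $a\le1$ and $b\le1/(2\sqrt K)$. For some nuisance estimates with these errors, the population transport value on $K$ equal strata, with reward $\mathbb E_k\hat\varphi_\xi$, is at least $\sqrt K\,ab$.*

By (a), the normalized value of the program in Equation 9 of Marmarelis et al. need not converge to the optimum in their Definition 1. Its plan can depend on each unit's treatment and outcome. Their discussion anticipates the need to restrict such dependence.

By (b), restricting it is not enough. At $b=1/(2\sqrt K)$ the overestimate stays above $a/2$, although $ab\to0$ as $K$ grows.

## 7 DISCUSSION

Compared with the original theorem, we ask much less of the fitted models, but we assume bounded outcomes, a prior as in Assumption 2, and bounded ratios over $B_r$. The constants depend exponentially on $\kappa$. The lower bounds are worst case over the supplied nuisance estimates as well as over the law. We treat the integrals in (1) and the transport problem as solved exactly.

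**Future work.** For estimating $V^*$, a factor $\sqrt{\log K}$ separates the sampling terms of our two bounds. We also do not know whether $\rho$ can be removed outside the range of (6).

## 8 CONCLUSION

After the correction (1), accuracy under the nudge prior controls the bias of every nudge policy. On $K$ equal strata, selective allocation costs a factor $\sqrt{\min(d,\log K)}$ on the doubly robust product, and that cost is unavoidable.

## A PROOFS

We first record three facts. A change of variables gives, for bounded $g$ and $\xi\in B_r$,

$$\mathbb E[g(T+\xi,X)\mid X]=\mathbb E[\eta_\xi\,g\mid X]. \tag{7}$$

For $g\ge0$ this is at most $e^\kappa\mathbb E[g\mid X]$.

Next, let $Q$ be positive semidefinite and let $\nu$ be a law on $B_r$. For a unit vector $v$, the variational formula for relative entropy gives $\nu[(v\cdot\xi)^2]\le\sigma^2(\mathrm D(\nu\|p)+\log2)$. The same quantity is at most $r^2\le\kappa^2\sigma^2d$. Diagonalizing $Q$ yields

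$$\nu[\xi^\top Q\xi]\le\kappa^2\sigma^2\min\{d,1+\mathrm D(\nu\|p)\}\operatorname{tr}Q. \tag{8}$$

When $\nu\le p/w$, the minimum is at most $J_w$.

Finally, Young's inequality and Assumption 2 give $\mathbb E_pe^{z\cdot\xi}\le2e^{\sigma^2|z|^2/4}$. As in Hsu et al. (2012), take $z=\sqrt{2t}\,Q^{1/2}g$ and average over a standard Gaussian vector $g$. For $t\sigma^2\|Q\|\le1/2$ we obtain

$$\mathbb E_pe^{t\xi^\top Q\xi}\le2\det(I-t\sigma^2Q)^{-1/2}\le2e^{t\sigma^2\operatorname{tr}Q}.$$

Thus $\xi^\top Q\xi$ exceeds $\sigma^2(\operatorname{tr}Q+2y\|Q\|)$ with probability at most $2e^{-y}$. Hence, for $j\ge2$,

$$\big\|(\xi^\top Q\xi)^{1/2}\big\|_{L^j(p)}\le C\sigma(\operatorname{tr}Q+j\|Q\|)^{1/2}. \tag{9}$$

### A.1 Proof of Proposition 1

Fix $x$ and let $F=\log f(\cdot\mid x)$, which is locally bounded by Assumption 1. The density $q$ is Lipschitz and supported in $B_r$. Therefore $\int\nabla q=0$, and $F*q$ is continuously differentiable. It follows that $m_\ell=F*q-F$ and $v_\ell=\nabla(F*q)$.

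The integral in (1) is then $(F*q)(t)-(F*q)(t-\xi)$. All convolutions cancel, leaving $F(t-\xi)-F(t)$. ∎

### A.2 Proof of Lemma 1

Put $g=\hat\ell-\ell$ and $\bar g(t,x)^2=\int g_\zeta(t,x)^2p(\zeta)\,d\zeta$, so that $\mathbb E[\bar g^2\mid Z]=b(Z)^2$. By Cauchy–Schwarz and Assumption 2,

$$|m_g|\le\kappa\bar g,\qquad |v_g|=\sup_{|v|=1}\int g_\zeta\;v\cdot\nabla q(\zeta)\,d\zeta\le\kappa\bar g/\sigma .$$

Hence $Q(Z)=\sigma^2\mathbb E[v_gv_g^\top\mid Z]/(\kappa\,b(Z))^2$ has trace at most one. We take $Q(Z)=0$ if $b(Z)=0$.

By linearity, Proposition 1 and clipping, $|\tilde\eta_\xi-\eta_\xi|\le e^\kappa|(\mathcal Cg)_\xi|$. Apply (7) to the shifted terms of (1), and Jensen's inequality to the integral:

$$\mathbb E[(\mathcal Cg)_\xi^2\mid Z]\le3(1+e^\kappa)\,\mathbb E[m_g^2\mid Z]+3e^\kappa\,\mathbb E[(\xi\cdot v_g)^2\mid Z].$$

This proves (3). Next,

$$\tilde\varphi_\xi-\varphi_\xi=(\tilde\eta_\xi-\eta_\xi)(Y-\hat\mu)-\eta_\xi(\hat\mu-\mu)+(\hat\mu-\mu)(T+\xi,X). \tag{10}$$

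By (7), the conditional means of the last two terms cancel. What remains is $\mathbb E[(\tilde\eta_\xi-\eta_\xi)(\mu-\hat\mu)\mid Z]$, so Cauchy–Schwarz gives (4).

For (5), integrate (4) against $\pi(\cdot\mid U)$ and apply (8). The last inequality in (5) uses $\mathbb E[a(U)b(U)]\le ab$. ∎

For later use, (10), (3) and (7) also give

$$\mathbb E_k(\tilde\varphi_\xi-\varphi_\xi)^2\le C\big\{a_k^2+b_k^2(1+\xi^\top Q_k\xi/\sigma^2)\big\}. \tag{11}$$

### A.3 Proof of Lemma 2

If $m=0$, both bounds follow from $|\tau_k|\le2$. Let $m\ge1$. By (4) and (8), the bias has norm at most $C\sqrt{J_w}\,a_kb_k$. It remains to bound $\mathbb G\tilde\varphi$, where $\mathbb G$ denotes the sample mean in the stratum minus $\mathbb E_k$.

Set $j=2h_w$. For $\nu\le p/w$,

$$\|g\|_{L^2(\nu)}\le w^{-1/j}\|g\|_{L^j(p)}\le2\|g\|_{L^j(p)}. \tag{12}$$

Let $g_\xi(W)$ be bounded by $C$, with variance at most $s(\xi)^2$. Use (12), Fubini's theorem, and the moment forms of Hoeffding's and Bernstein's inequalities. They give, respectively,

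$$\mathbb E\|\mathbb Gg\|_{(w)}\le C\sqrt{h_w/m},\qquad \mathbb E\|\mathbb Gg\|_{(w)}\le C\Big(\|s\|_{L^j(p)}\sqrt{h_w/m}+h_w/m\Big). \tag{13}$$

The first inequality proves the first claim. From now on we use Assumption 3.

**The nuisance part.** Apply the second inequality to $\tilde\varphi-\varphi$. By (11), (9) and $|\xi|\le r$, we may take $\|s\|_{L^j(p)}\le C(a_k+\sqrt{J_w}\,b_k)$. It is therefore enough to show that $G(\xi)=\mathbb G\varphi_\xi$ satisfies

$$\mathbb E\|G\|_{(w)}\le C\big(\lambda\sigma\sqrt{J_w/m}+h_w/m\big). \tag{14}$$

**Increments of the oracle part.** With gradients taken in $t$, let

$$A_k=\frac1{2\lambda^2}\,\mathbb E_k\big[\nabla\log f\,\nabla\log f^\top+\nabla\mu\,\nabla\mu^\top\big].$$

Its trace is at most one. We have $\varphi_0=0$, and for $\xi,\xi'\in B_r$,

$$|\varphi_\xi-\varphi_{\xi'}|\le2e^\kappa|\ell_\xi-\ell_{\xi'}|+|\mu(T+\xi,X)-\mu(T+\xi',X)|.$$

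Write each difference as the integral of a gradient along the segment from $\xi'$ to $\xi$. This is valid almost surely because $T$ has a conditional density. Using (7) at each point of the segment, we get

$$|\varphi_\xi-\varphi_{\xi'}|\le C\lambda|\xi-\xi'|,\qquad \mathbb E_k(\varphi_\xi-\varphi_{\xi'})^2\le C\lambda^2(\xi-\xi')^\top A_k(\xi-\xi'). \tag{15}$$

Let $\Pi$ project onto the leading $D=\min(d,\lceil h_w\rceil)$ eigenvectors of $A_k$.

**Trailing directions.** If $D=d$, then $G=G\circ\Pi$. Otherwise $J_w=h_w$, and $(I-\Pi)A_k$ has trace at most one and norm at most $1/h_w$. By (15) and (9), the family $\varphi_\xi-\varphi_{\Pi\xi}$ has $\|s\|_{L^j(p)}\le C\lambda\sigma$. So (13) bounds $\mathbb E\|G-G\circ\Pi\|_{(w)}$ by the right side of (14).

**Leading directions.** We use the mixed-tail chaining bound (Dirksen, 2015, Theorem 3.5). It concerns a separable process on $\mathcal T$ whose increments exceed $\sqrt y\,d_2+y\,d_1$ with probability at most $2e^{-y}$ for all $y>0$. For such a process,

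$$\mathbb E\sup_{t\in\mathcal T}|G(t)-G(t_0)|\le C\{\gamma_2(\mathcal T,d_2)+\gamma_1(\mathcal T,d_1)\},$$

where $\gamma_1,\gamma_2$ are Talagrand's functionals.

Take $\mathcal T$ to be the ball of radius $\min(R,r)$ in the range of $\Pi$. By Bernstein's inequality and (15), the condition holds with

$$d_2=C\lambda|A_k^{1/2}(\xi-\xi')|/\sqrt m,\qquad d_1=C\lambda|\xi-\xi'|/m.$$

The majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) bounds $\gamma_2$ of a Euclidean set by a constant times its Gaussian width. Since $\operatorname{tr}A_k\le1$, it gives $\gamma_2\le C\lambda R/\sqrt m$. The entropy integral for a $D$-dimensional ball gives $\gamma_1\le C\lambda rD/m$. Thus $M(R)=\sup_{\mathcal T}|G|$ satisfies

$$\mathbb EM(R)\le C(\lambda R/\sqrt m+h_w/m).$$

By (12), (9) and $|\xi|\le r$, every $\nu\le p/w$ has $\nu[|\Pi\xi|^2]\le C\sigma^2J_w$. Put $R_i=2^i\sigma\sqrt{J_w}$. Markov's inequality gives $\nu(|\Pi\xi|>R_i)\le C4^{-i}$, uniformly in $\nu$. Therefore

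$$\|G\circ\Pi\|_{(w)}\le C\sum_{i\ge0}4^{-i}M(R_i).$$

Taking expectations proves (14). ∎

### A.4 Proof of Theorem 1

Terms with $\hat w_k=0$ are read as zero. Let $\bar V=\sum_k\hat w_k\hat\pi_k[\tau_k]$. A unit's nudge depends on its features only through its stratum, so symmetry gives $\mathbb E\bar V=V^*-\mathrm{Reg}$.

**Random weights.** Concavity of $w\mapsto wh_w$ gives $\mathbb E[\hat w_kh_{\hat w_k}]\le w_kh_{w_k}$. Apply Jensen's inequality under the probability measure with density $\hat w_k/w_k$. For every nondecreasing concave $\Psi$,

$$\mathbb E[\hat w_k\Psi(h_{\hat w_k})]\le w_k\Psi(h_{w_k}). \tag{16}$$

All the bounds in Lemma 2 are such functions of $h_w$. This includes $\sqrt{J_wh_w}=\min(\sqrt{dh_w},h_w)$.

**Bias.** Let $\mathcal F$ be generated by the training sample and the batch labels. Given $\mathcal F$, the plan is fixed and the batch units are independent draws from their strata. Since $\hat\pi_k\le p/\hat w_k$, (4), (8) and (16) give

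$$\mathbb E\big|\mathbb E[\hat V\mid\mathcal F]-\bar V\big|\le C\sum_kw_k\sqrt{J_{w_k}}\,a_kb_k\le C\sqrt J\,ab. \tag{17}$$

This proves (a).

**Regret.** Let $(\pi_k^\circ)$ solve Step 3 with the true $\tau_k$ and $w_k$. Averaging any feasible policy within strata shows that $V^*\le\sum_kw_k\pi_k^\circ[\tau_k]+\delta_S$.

We adapt this plan to the batch. Let $\nu$ be the normalization of $\sum_k(w_k-\hat w_k)_+\pi_k^\circ$, or $p$ if $\hat w=w$. Define

$$\hat w_k\pi_k'=\min(w_k,\hat w_k)\,\pi_k^\circ+(\hat w_k-w_k)_+\,\nu .$$

Then $\pi'$ is feasible in Step 3, and $\nu$ and all the $\pi_k^\circ$ are at most $p/w_{\min}$. Comparing $\hat\pi$ with $\pi'$ gives

$$(V^*-\bar V)_+\le\delta_S+\|\hat w-w\|_1\max_k\|\tau_k\|_{(w_{\min})}+2\sum_k\hat w_k\|\hat\tau_k-\tau_k\|_{(\hat w_k)}. \tag{18}$$

Here $\mathbb E\|\hat w-w\|_1\le\sqrt{K/n}$. The maximum is at most $2$ in general. Under Assumption 3 it is at most $C\lambda\sigma\sqrt J$, by (15) with $\xi'=0$ and (8).

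For the last sum, $\hat w$ is independent of the training sample, and the training count $m_k$ satisfies $\mathbb E(m_k+1)^{-1}\le1/(nw_k)$. Apply Lemma 2 and (16). For (b), use the entropy bound

$$\sum_k\sqrt{w_kh_{w_k}}\le\Big(K\sum_kw_kh_{w_k}\Big)^{1/2}\le\sqrt{K\log(eK)}.$$

For (c), use $h_{w_k}\le h$ together with

$$\sum_k\sqrt{w_k}\le\sqrt K,\qquad \sum_k\sqrt{w_k}\,a_k\le\sqrt K\,a,\qquad \sum_k\sqrt{w_k}\,b_k\le\sqrt K\,b.$$

In each case the expectation of (18) is at most the stated bound. Since $\mathbb E\bar V\le V^*$,

$$\mathrm{Reg}\le\mathbb E|V^*-\bar V|\le2\,\mathbb E(V^*-\bar V)_+.$$

**Variance.** Conditional independence gives

$$\operatorname{Var}(\hat V\mid\mathcal F)\le\frac1n\sum_k\hat w_k\,\hat\pi_k[\mathbb E_k\tilde\varphi_\xi^2]\le\frac Cn.$$

Under Assumption 3, (11), (15), (8) and (16) bound its expectation by $C(\lambda^2\sigma^2J+a^2+Jb^2)/n$. Together with (17), this bounds $\mathbb E|\hat V-\bar V|$ as required in (b) and (c). ∎

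### A.5 Proof of Corollary 1.1

Translations are continuous in $L^1(\mathbb R^d)$, so $\xi\mapsto\int\mu(t,x)f(t-\xi\mid x)\,dt$ is continuous. By dominated convergence, $\tau(\cdot,U)$ is a bounded random element of the separable Banach space $C(B_r)$.

Its conditional expectations given the nested stratifications converge to it in mean. Hence $\delta_S\to0$. Now apply Theorem 1(b) with $J\le d$. ∎

### A.6 Proof of Theorem 2

Group the strata into $N=\lfloor K/2\rfloor$ pairs. Write $i(u)$ for the pair containing $u$, and give its two members the signs $\epsilon(u)=\pm1$. A leftover stratum gets $\epsilon(u)=0$ and $i(u)=1$, and is not counted as a member of that pair. All our hard instances have

$$\tau(\xi,u)=\epsilon(u)\,z_{i(u)}\sin(\omega\,\theta_{i(u)}\cdot\xi). \tag{19}$$

Here the $\theta_i$ are unit vectors, and $\omega=c_0\lambda$ for a small constant $c_0\le1/4$.

**Step 1: choice of directions.** We find $\theta_i$ and numbers $g_i\ge0$, not depending on $z$, such that

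$$\frac1K\sum_i|z_i|g_i\le V^*\le\frac{C\omega\sigma\sqrt J}{K}\sum_i|z_i|,\qquad \frac1K\sum_ig_i\ge c\,\omega\sigma\sqrt J. \tag{20}$$

The upper bound holds for any directions by (8), since every feasible stratum law is at most $Kp$.

Let $\bar\xi=\xi-\mathbb E_p\xi$. Integration by parts gives $\int\bar\xi_l\,\partial_lq=-1$, so $\mathbb E_p\bar\xi_l^2\ge\sigma^2/\kappa^2$. Also $\mathbb E_p\bar\xi_l^4\le C\sigma^4$. Hölder's inequality then gives $\mathbb E_p|\bar\xi_l|\ge c\sigma$.

Put $D=\min(d,\lfloor\log_2(N/2)\rfloor)$, so that $D\ge cJ$. Partition the nudges into sets $E$ according to the signs of $\bar\xi_1,\dots,\bar\xi_D$. To each set of positive mass assign $N_E=\lceil Np(E)/2\rceil$ indices $i$. This uses at most $N/2+2^D\le N$ indices. For an index assigned to $E$, set

$$\nu_i=p+\frac{Np(E)}{2N_E}\big(p(\cdot\mid E)-p\big).$$

For the other indices, set $\nu_i=p$. These probability measures average to $p$. The vectors $m_i=\nu_i[\bar\xi]$ satisfy

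$$\frac1N\sum_i|m_i|=\frac12\sum_E\big|\mathbb E_p[\bar\xi\,1_E]\big|\ge\frac1{2\sqrt D}\sum_{l\le D}\mathbb E_p|\bar\xi_l|\ge c\sigma\sqrt J.$$

Choose $\theta_i$ parallel to $m_i$, or arbitrarily if $m_i=0$. Orient it so that $g_i=(\nu_i-p)[\sin(\omega\theta_i\cdot\xi)]$ is nonnegative. Since $|\sin y-y|\le|y|^3/6$ and $\nu_i\le Np$, (8) gives

$$g_i\ge\omega|m_i|-C(\omega r)^2\,\omega\sigma\sqrt J.$$

As $\omega r\le c_0\kappa$, a small enough $c_0$ proves the last inequality in (20).

For the first inequality, give $\nu_i$ to a member of pair $i$ with $\epsilon(u)z_i\ge0$, and give $p$ to all other strata. This policy is feasible and has value $K^{-1}\sum_i|z_i|g_i$.

**Step 2: reduction to signs.** Let $z_i=zs_i$, with $z\ge0$ and independent uniform signs $s_i$. For a calibrated learner, the law of $\xi_0$ given $U_0=u$ is at most $Kp$. Given the data, $(\xi_0,U_0)$ is independent of the signs. By Cauchy–Schwarz and (8), the learner's average value is at most

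$$z\,\omega\kappa\sigma\sqrt J\,\varepsilon,\qquad\text{where }\varepsilon^2=\max_i\mathbb E\big[\mathbb E(s_i\mid\text{data})^2\big].$$

Comparing with (20), there is a constant $c_1>0$ such that

$$\varepsilon\le c_1\quad\Longrightarrow\quad\text{average regret}\ge c\,z\lambda\sigma\sqrt J. \tag{21}$$

In the two families below, $Y\in\{\pm1\}$ has conditional mean $\mu$, and $f_\circ(t)\propto e^{-\lambda|t|/2}$ is a probability density. The covariates include a phase $\Phi\in[0,2\pi)$ and a sign $O$. Write $\psi=\omega\theta_{i(U)}\cdot T+\Phi$ and $y=\omega\theta_{i(U)}\cdot\xi$. Within each family, the supplied nuisance estimates are the same for all instances.

**Step 3: the product term.** Let $X=(U,\Phi,O,I)$, where $U$, $O$ and $I\in\{1,\dots,M\}$ are independent and uniform. For $\chi\in\{\pm1\}^M$, put $H=\chi_IO$. Let $\beta=b/(2\lambda\sigma)\le1/2$ and $|\gamma_i|\le a/2$. Given $(U,O,I)$, let $(T,\Phi)$ have density $f_\circ(t)(1+\beta H\sin\psi)/(2\pi)$, and set

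$$\mu=-\epsilon(U)\gamma_{i(U)}\cos\psi\,(H-\beta\sin\psi).$$

Both $\mu$ and $\log f$ are $\lambda$-Lipschitz in $t$. Supply $\hat\mu=0$, and let $\hat\ell$ be the log ratio of $f_\circ$. Then $|\hat\mu-\mu|\le a$ and $|\hat\ell_\xi-\ell_\xi|\le2\beta|y|$. The ratio error is thus at most $2\beta\omega\sigma\le b$, and the instance lies in $\mathcal M$.

For every $\chi$, the sign $H$ is uniform given $U$. Averaging over it gives

$$\mathbb E[\mu(T+\xi,X)\mid U]=-\frac{\epsilon\gamma_i\beta}{2\pi}\int_0^{2\pi}\cos(\psi+y)\{\sin\psi-\sin(\psi+y)\}\,d\psi=\frac{\epsilon\gamma_i\beta}2\sin y.$$

So (19) holds with $z_i=\gamma_i\beta/2$.

The conditional density of $(T,\Phi,Y)$ is

$$\frac{f_\circ(t)}{4\pi}\Big[1+H\big\{\beta\sin\psi-Y\epsilon\gamma_i\cos\psi\,(1-\beta^2\sin^2\psi)\big\}\Big].$$

Draw $\chi$ uniformly. With probability at least $1-2n^2/M$, the observed labels $I$ are distinct. On that event the signs $H$ are independent and uniform given all the observed $(U,O,I)$. The mixture law of the data then does not depend on $\gamma$.

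Take $M$ large and $\gamma_i=as_i/2$. Then (21) gives regret at least $c\sqrt J\,ab$.

For estimation, compare $\gamma\equiv0$ with $\gamma\equiv a/2$. By (20), their optimal values differ by at least $c\sqrt J\,ab$. The two mixtures are within total variation $2n^2/M$. Le Cam's two-point argument gives estimation error at least $c\sqrt J\,ab$.

**Step 4: the sampling term for regret.** Let $X=(U,\Phi,O)$. Given $U$, let $(T,\Phi)$ have density $f_\circ(t)(1+\tfrac12\sin\psi)/(2\pi)$. Let $O$ be conditionally independent of them, with mean $\epsilon(U)\gamma_{i(U)}$, where $|\gamma_i|\le1$. Set $\mu=-O\cos\psi$.

Neither $\mu$ nor $\ell$ depends on $\gamma$, so we supply both exactly. The instance lies in $\mathcal M$, and direct integration gives (19) with $z_i=\gamma_i/4$.

The only information about $\gamma_i$ comes from the signs $\epsilon(U)O$ observed in pair $i$. Their expected number is $4n/K$. For $\gamma_i=\gamma s_i$, each has relative entropy at most $\gamma^2$ from a uniform sign. The mutual information between $s_i$ and the data is therefore at most $4n\gamma^2/K$, and Pinsker's inequality gives $\varepsilon^2\le8n\gamma^2/K$.

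Taking $\gamma=c\sqrt{K/n}$ in (21) gives regret at least $c\lambda\sigma\sqrt{JK/n}$.

**Step 5: the sampling term for estimation.** Keep the family of Step 4. Let $L=\lceil\log K\rceil\ge3$ and $x_*=\delta/L$, for a small constant $\delta\le1/4$.

Choose positive $x_0,\dots,x_L$ whose squares are the extremal points of the degree-$L$ Chebyshev polynomial rescaled to $[L^{-2},1]$. Let $\alpha_l$ be the Lagrange coefficients for extrapolating from these squares to $x_*^2$. They alternate in sign, so $\sum_l|\alpha_l|$ is the absolute value of that polynomial at $x_*^2$. Hence

$$\sum_l|\alpha_l|\le\Big(\frac{L+1}{L-1}\Big)^L\le8.$$

The numbers $\alpha_l'=\alpha_lx_*^2/x_l^2$ satisfy

$$\sum_l\alpha_l'x_l^{2j}=x_*^{2j}\quad(1\le j\le L),\qquad \sum_l|\alpha_l'|\le8\delta^2,\qquad \sum_l|\alpha_l'|x_l\le8\delta x_*.$$

Let $\Lambda_1$ put mass $1/2$ at $x_*$ and mass $(\alpha_l')_-/2$ at each $x_l$. Let $\Lambda_0$ put mass $(\alpha_l')_+/2$ at each $x_l$. Each puts its remaining mass at zero. Their symmetrizations share all moments up to order $2L$.

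Under hypothesis 0 or 1, draw the $\gamma_i/\gamma$ independently from the corresponding symmetrization, where $\gamma^2=LK/(100n)\le1$.

Consider a pair with $m$ observed signs $o_1,\dots,o_m$. Its likelihood relative to uniform signs is $\prod_l(1+\gamma_io_l)$. Products of distinct sets of uniform signs are orthonormal. The squared $L^2$ distance between the two mixed likelihoods is therefore at most $\sum_{j>2L}\binom mj\gamma^{2j}$. Since $\mathbb E\binom mj\le(4n/K)^j/j!$, its expectation is at most

$$\sum_{j>2L}\Big(\frac{eL}{25j}\Big)^j\le16^{-2L}.$$

The pairs are independent given the stratum labels. So the total variation between the two data laws is at most $N16^{-L}\le1/8$.

Under hypothesis 1, the events $|\gamma_i|=\gamma x_*$ are independent fair coins. By symmetry, with probability at least $1/2$ the indices where they occur carry at least half of $\sum_ig_i$. In that case (20) gives $V^*\ge3t$, where $t=c\gamma x_*\omega\sigma\sqrt J$.

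Under hypothesis 0, (20) gives $V^*\ge0$ and $\mathbb EV^*\le C\delta t$. For small enough $\delta$, we get $\mathbb P(V^*>t)\le1/8$.

Consider the test that selects hypothesis 1 when $\hat V\ge2t$. Its two error probabilities sum to at least $7/8$. The two probabilities of $|\hat V-V^*|\ge t$ therefore sum to at least $7/8-1/2-1/8=1/4$. Hence

$$\sup_{\mathcal M}\mathbb E|\hat V-V^*|\ge t/8\ge c\lambda\sigma\sqrt{JK/(n\log K)}.$$

The maximum of two lower bounds is at least half their sum, so Steps 3–5 prove the theorem. ∎

### A.7 Proof of Corollary 2.1

Constants here may depend on everything except $n,a,b$. Divide the cube into $K=N_0^{d_U}$ equal cells, with $N_0=\lceil8n^{1/(2s+d_U)}\rceil$. Then $\delta_S\le CN_0^{-s}$, $h\le C\log n$ and $\rho\le C\sqrt{K/n}$. Theorem 1(c) gives the upper bounds.

For the lower bound, take $U$ uniform and use the cells as the strata of §A.6. Let $B(u)\in[0,1]$ be $2N_0$ times the sup-norm distance from $u$ to the boundary of its cell. Its mean on each cell is $1/(d_U+1)$.

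In Steps 3 and 4, replace $\gamma_i$ by $\gamma_iB(U)$. This multiplies (19) by $B(u)$, so $\tau$ has Hölder constant at most $CN_0^s\max_i|z_i|$. The lower bound on $V^*$ in (20) is multiplied by $1/(d_U+1)$. The bound on the learner's value in Step 2, the mixture identity in Step 3, and the information bound in Step 4 all remain valid. Hence (21) holds with new constants.

In Step 4, the choice $\gamma=c\sqrt{K/n}$ respects the Hölder condition for small $c$. It gives regret at least $c\,n^{-s/(2s+d_U)}$.

In Step 3, use $N_0=8$, $|\gamma_i|=ca$, and $\min(b,\lambda\sigma)$ in place of $b$. This also respects the Hölder condition. Since $b\le1$, it gives regret at least $c\,ab$. ∎

### A.8 Proof of Proposition 2

Let $d=1$ and let $p$ be uniform on $[-r,r]$. Let $T$ be independent of $X$, with density proportional to $e^{-\lambda|t|}$, where $\lambda r\le1$. Take $\kappa=2$. In both examples $\mu=0$, so $V^*=0$.

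(a) Let $Y$ be an independent uniform sign, so that $\varphi_\xi=(\eta_\xi-1)Y$. Relative to the product of the empirical measures, give the pair $(\xi_i,W_j)$ the weight

$$2\cdot1\{\operatorname{sgn}\xi_i=Y_j\operatorname{sgn}T_j\}.$$

Both sets of signs are asymptotically balanced. After scaling by $1-o_P(1)$ and adding mass $o_P(1)$, these weights form a feasible plan. Rewards are bounded. By the two-sample law of large numbers and (7), the value of this plan converges to

$$\mathbb E\big[\operatorname{sgn}\xi\,\operatorname{sgn}T\,(\eta_\xi-1)\big]=\mathbb E\big[\operatorname{sgn}\xi\,\operatorname{sgn}(T+\xi)\big]=\mathbb E_p\big[1-e^{-\lambda|\xi|}\big]>0.$$

(b) Let $Y=0$ and let $X=U$ be uniform on $K$ points. Split $[-r,r]$ into equal intervals $E_1,\dots,E_K$. Take

$$\hat\mu=-a,\qquad \hat\ell_\xi=\ell_\xi+b\sqrt K\,1\{\xi\in E_U\}.$$

The errors are exactly $a$ and $b$, and

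$$\mathbb E_k\hat\varphi_\xi=a\big(e^{b\sqrt K}-1\big)1\{\xi\in E_k\}.$$

The feasible plan $\pi_k=p(\cdot\mid E_k)$ has value $a(e^{b\sqrt K}-1)\ge\sqrt K\,ab$. ∎

## B EXAMPLES OF NUDGE PRIORS

**General priors.** Suppose $p$ is supported in $B_r$ and bounded below on some ball. Take $\sigma=2r$, and let $q$ be a smooth density supported in that ball. All quantities in Assumption 2 are finite, and the exponential moment is at most $e^{1/4}$.

**Uniform prior on $B_r$.** Take $\sigma=2r/\sqrt{d+2}$ and $q\propto(1-|\zeta|^2/r^2)_+$. The even moments of $v\cdot\xi$ are at most those of $N(0,r^2/(d+2))$, so the exponential moment is at most $\sqrt2$. Radial integration gives

$$\int\frac{q^2}p=\frac{2(d+2)}{d+4},\qquad \int\frac{(v\cdot\nabla q)^2}p=\frac{d+2}{r^2}=\frac4{\sigma^2}.$$

Thus $\kappa=2$ suffices.

**Truncated Gaussian.** Condition $N(0,s^2I)$ on $B_r$ with $r=3s\sqrt d$. This event has probability at least $8/9$. With $\sigma=2s$, the exponential moment is at most $9\sqrt2/8<2$.

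Take $q\propto p\chi$, where $\chi=1$ up to radius $2s\sqrt d$ and decreases linearly to zero at radius $r$. Then $\mathbb E_p\chi\ge3/4$, so $\int q^2/p\le16/9$. Also

$$\Big\|\frac{v\cdot\nabla q}{p}\Big\|_{L^2(p)}\le\frac43\cdot\frac{\sqrt{9/8}+1}{s}\le\frac6\sigma .$$

Thus $\kappa=6$ suffices.
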